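# Sharp limits on correcting latent posterior shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent variable models are often fitted with a penalty that keeps the empirical distribution of the inferred latent variables close to the assumed one. Xu, Winter, Herring and Dunson call the discrepancy *latent posterior shift*, and leave open when it occurs and how it is best handled. We answer both questions for smooth parametric models with bounded latent variables, optimizing over all exchangeable latent priors. Under generic small misspecification, no quadratic penalty of fixed strength removes the shift. Every prior that does remove it replaces the likelihood fit by an entropic optimal transport fit. When the model is correct, quadratic penalties make credible intervals undercover, and in factor models the coverage can be arbitrarily close to zero. Among all priors that guarantee a shift of at most $\rho/\sqrt N$, the least possible distortion of the posterior is $\exp\{-\Theta(\rho^2)\}$, and a simple truncation attains this order. Hence a tolerance $\delta_N$ can be enforced at no asymptotic cost if and only if $\sqrt N\delta_N\to\infty$.

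## 1 Introduction

Factor models and autoencoders explain observations through unobserved locations,
$$x_i\mid u_i\sim k_\theta(\cdot\mid u_i),\qquad u_i\sim\lambda,\qquad i=1,\dots,N. \tag{1}$$
We take $\lambda$ to be uniform on a cube. Our leading case is the NIFTY model of Xu et al. (2023). After absorbing the loadings into the latent mappings, it reads
$$x_i=g(u_i)+\varepsilon_i,\qquad g(u)=\alpha+\sum_{k=1}^K g_k(u_k),\qquad \varepsilon_i\sim N_D(0,\Sigma), \tag{2}$$
with continuous piecewise linear curves $g_k:[0,1]\to\mathbb R^D$ and $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_D^2)$.

When (1) is wrong, the posterior can still reconstruct the sample by placing the $u_i$ in a pattern unlike $\lambda$. Data generated from fresh draws of $\lambda$ then look unlike the sample. Xu et al. counter this shift with a Wasserstein penalty on the empirical distribution of the $u_i$, following the constraint relaxation of Duan et al. (2020). Their discussion poses the cause and the optimal treatment of the shift as an open problem. The same mismatch is familiar for variational autoencoders (Hoffman and Johnson, 2016), where related penalties are used (Tolstikhin et al., 2018).

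A penalty couples all the observations, so standard posterior asymptotics do not apply. The likelihood becomes a mixture of permanents, which are multidimensional when several coordinates are constrained separately. Barvinok and Samorodnitsky (2011) approximate multidimensional permanents within a polynomial factor. This is too coarse to determine a posterior. For matrices, finer results include the determinant approximation of McCullagh (2014), recent proofs of versions of it (Ottolini and Starr, 2026; Duan, Lyu and Powell, 2026), the expansions of Harchaoui et al. (2020), and the bounds of Han and Niles-Weed (2024).

A second line of work relates mixture likelihoods to entropic transport (Rigollet and Weed, 2018). Closest to us are Mena et al. (2020), who impose the latent distribution inside the EM algorithm and show that the resulting transport loss is more curved than the log-likelihood. We show that this loss arises from exact Bayesian updating, and that its extra curvature makes the posterior overconfident.

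We (i) characterize when the shift persists and what is estimated once it is removed, (ii) expand the likelihood to relative error $o_P(1)$ in a form that serves every latent prior, (iii) compute the coverage lost by penalization, and (iv) determine the order of the best trade-off between shift and distortion. The last result, Theorem 4, is the main one. It is analogous to the trade-offs for limited translation estimators in normal mean problems (Efron and Morris, 1971; Bickel, 1984).

Section 2 sets up latent priors and their likelihood. Section 3 describes computation for the truncated prior. Section 4 states the theory, and Section 5 discusses its scope. Proofs are in the appendix.

## 2 The Framework

### 2.1 Latent priors and their shift

Split $u$ into blocks $u_k\in[0,1]^{r_k}$, $k=1,\dots,K$, with uniform laws $\lambda_k$. We write $\lambda f$ for $\int f\,d\lambda$, and likewise for other measures.

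**Definition 1.** A *latent prior* is a law for the array $(u_{ik})$, independent of $\theta$, that is invariant under permuting the $N$ entries of any one block. Let $\mu_k$ be the empirical distribution of block $k$, and let $\mu=\mu_1\otimes\dots\otimes\mu_K$.

With one block, this allows every exchangeable prior. With scalar blocks, it allows arbitrary constraints on the marginals, as in NIFTY.

Give $H^1[0,1]$ the norm $\|f\|^2=(\int f)^2+\int f'^2$, and let $\mathcal H$ be its Hilbert tensor power over all latent coordinates. Let $\mathbb L\subset L^2(\lambda)$ consist of the centered additive functions $\sum_k\phi_k(u_k)$. Write $\langle\cdot,\cdot\rangle$ for its inner product and $\operatorname{add}$ for the orthogonal projection onto it. Put $\mathbb H=\mathbb L\cap\mathcal H$, so that $\mathbb H\subset\mathbb L\subset\mathbb H^*$. Elements of $\mathbb H^*$ act on $f\in\mathcal H$ through $\operatorname{add}f$. The symbol $\|\cdot\|$ denotes the norm of $\mathcal H$ or its dual norm.

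**Definition 2.** The *shift* is the functional $\gamma\in\mathbb H^*$ given by $\gamma(\phi)=N^{-1}\sum_i\phi(u_i)$. We set $G=\sqrt N\gamma$.

For scalar blocks, $\|\gamma\|^2=\sum_kW_2^2(\mu_k,\lambda_k)$. For one block, $\|\gamma\|$ is a kernel discrepancy of the joint empirical distribution.

Let $\Pi^0$ be the independent uniform prior. We compare all latent priors, with particular attention to the *penalized* and *truncated* priors
$$\Pi^\nu\propto\exp(-\nu N\hat W^2)\,\Pi^0,\qquad \Pi_\delta\propto 1(\|\gamma\|\le\delta)\,\Pi^0. \tag{3}$$
Here $\hat W\ge0$ is any function of $\mu$ with $\sup_\mu|\hat W-\|\gamma\||=O(1/N)$.

**Example 1** (NIFTY). In (2), fix the knots, set $g_k(0)=0$, and let $\theta$ collect $\alpha$, the slope vectors and the variances. The sampler of Xu et al. uses $\Pi^\nu$ with $N\hat W^2=\sum_{k,i}(u_{(i)k}-i/N)^2$. They recommend $\nu$ between $10^2$ and $10^3$.

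### 2.2 The likelihood as a transport problem

Given $\mu$, every latent prior assigns the values in each block to the observations by independent uniform permutations. The likelihood of $(\theta,\mu)$ is therefore the same for all latent priors:
$$L_N(\theta,\mu)=\frac1{(N!)^K}\sum_{\sigma_1,\dots,\sigma_K}\prod_{i=1}^Nk_\theta\big(x_i\mid u_{\sigma_1(i)1},\dots,u_{\sigma_K(i)K}\big). \tag{4}$$
With $\mathbb P_N$ the empirical distribution of the data, we compare $N^{-1}\log L_N$ with
$$S_N(\theta,\mu)=\inf_{\phi\ \text{additive}}\big\{\mathbb P_N\log\mu(k_\theta e^\phi)-\mu\phi\big\}. \tag{5}$$
This is the dual form of minus the entropic transport cost between $\mathbb P_N,\mu_1,\dots,\mu_K$, for the cost $-\log k_\theta$.

The comparison is deterministic. Let $V=V_0\times\dots\times V_K$ with $|V_k|=n\ge2$, and let $\omega$ be uniform on $V$. A *matching* is a set of $n$ points of $V$ that uses each element of each $V_k$ once. For $a:V\to\mathbb R$, let $Z(a)$ be the average over matchings of $\exp\sum_ea(e)$, and set
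$$\mathcal S(a)=\min_\phi\{\log\omega(e^{a+\phi})-\omega\phi\},\qquad R(a)=\log Z(a)-n\mathcal S(a),$$
where $\phi(e)=\sum_{k=0}^K\phi_k(e_k)$.

For a matrix $H$, let $\|H\|_{\rm fac}$ be the infimum of $\max_i|v_i|\max_j|v_j'|$ over Hilbert space factorizations $H_{ij}=v_i\cdot v_j'$. Let $\|a\|_*$ be the largest such norm of $a$ viewed as a $V_{-k}\times V_k$ matrix, $1\le k\le K$.

**Proposition 1.** *There is a constant $c$, depending only on $K$, such that whenever $\|a\|_*,\|a'\|_*\le b$,*
$$|R(a)|\le ce^{cb}\log n,\qquad |R(a)-R(a')|\le ce^{cb}\log n\,\|a-a'\|_*.$$

The first bound is due to Barvinok and Samorodnitsky (2011). The second shows that the polynomial factor left undetermined by the first is locally almost constant, so that it cancels from a posterior.

## 3 Posterior computation

For $\Pi_\delta$, start at an array with $\|\gamma\|<\delta$ and repeat the following steps.

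**Step 1:** Update $\theta$ given the latent array exactly as under $\Pi^0$.

**Step 2:** Make a Metropolis–Hastings update of the latent array as under $\Pi^0$, and also reject it if the proposal has $\|\gamma\|>\delta$.

For scalar blocks the extra test needs only sorting, because
$$N\|\gamma\|^2=\frac K{12N}+\sum_{k,i}\Big(u_{(i)k}-\frac{i-1/2}N\Big)^2 .$$
The theory below supports any tolerance with $\delta_N\to0$ and $\sqrt N\delta_N\to\infty$, such as $\delta_N^2=K\log N/N$.

## 4 Theoretical Properties

The data are independent with law $P_0$, which need not belong to the model. Write $p_\theta=\lambda k_\theta$ and $\ell_\theta(x,\cdot)=\log k_\theta(x\mid\cdot)$.

**Assumption 1** (Smooth kernel). The set $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior, and the prior density $\pi$ is continuous and positive. The map $\theta\mapsto\ell_\theta(x,\cdot)\in\mathcal H$ is three times continuously differentiable. For some $M(x)\ge2$ with all $P_0$-moments finite,
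$$\|\partial_\theta^j\ell_\theta(x,\cdot)\|\le M(x)\quad(0\le j\le3),\qquad\|\ell_\theta(x,\cdot)-\lambda\ell_\theta(x,\cdot)\|\le\log M(x).$$

Assumption 1 is in force throughout. For (2), with variances bounded away from zero, it holds whenever $P_0$ has an everywhere finite moment generating function. The next two assumptions are invoked only where stated.

**Assumption 2** (Correct model). The law $P_0$ has density $p_{\theta_0}$ for exactly one $\theta_0\in\Theta$, which is interior. The score $s=\nabla\log p_{\theta_0}$ satisfies $\mathcal I:=P_0ss^\top=-P_0\nabla^2\log p_{\theta_0}\succ0$.

In this case define $T:\mathbb L\to L^2(P_0)$ by $T\phi=E\{\phi(u)\mid x\}$. Its adjoint is $T^*f=\operatorname{add}E\{f(x)\mid u\}$.

**Assumption 3** (Nondegeneracy). The span of the $d$ components of $s$ is not invariant under $TT^*$.

**Proposition 2.** *In Example 1, suppose the model is correct, $\theta_0$ is interior, each true $g_k$ is injective, and the spans of the $K$ curves are linearly independent. Then $\mathcal I\succ0$ and Assumption 3 holds. Assumption 2 holds on any $\Theta$ in which $\theta_0$ is identified, including every small enough ball around $\theta_0$.*

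The conditions on the curves hold if the NIFTY loading matrix has full column rank and each latent location has a strictly increasing latent mapping.

### 4.1 When the shift occurs

For $\phi\in\mathbb H$, let $\Psi(\theta,\phi)=P_0\log\lambda(k_\theta e^\phi)$, and define
$$S(\theta)=\min_\phi\Psi(\theta,\phi),\qquad S^\nu(\theta)=\min_\phi\Big\{\Psi(\theta,\phi)+\frac{\|\phi\|^2}{4\nu}\Big\}.$$
We call the first minimizer the *potential* at $\theta$, and denote the second by $\phi_{\theta,\nu}$. For $\nu=0$ we set $\phi_{\theta,0}=0$ and $S^0(\theta)=P_0\log p_\theta$. Thus $S\le S^\nu\le S^0$. Put $\gamma_{\theta,\nu}=\nabla_\phi\Psi(\theta,\phi_{\theta,\nu})\in\mathbb H^*$.

**Theorem 1** (Occurrence and removal of the shift).

*(a) Under any latent priors for which the posterior of $\gamma$ concentrates at zero, the posterior of $\theta$ concentrates on $\arg\max S$. This applies to $\Pi^{\nu_N}$ with $\nu_N\to\infty$ and to $\Pi_{\delta_N}$ with $\delta_N\to0$.*

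*(b) Under $\Pi^{\nu_N}$ with $\nu_N\to\nu<\infty$, the posterior of $(\theta,\gamma)$ concentrates on $\{(\theta,\gamma_{\theta,\nu}):\theta\in\arg\max S^\nu\}$. If $\max S^\nu>\max S$, the shift stays bounded away from zero. If the maxima are equal and $S^\nu$ has a unique maximizer, the shift vanishes.*

*(c) Let Assumption 2 hold, let $f$ be bounded with $P_0f=0$, and let $f^\perp$ be its residual after projection on the scores. If $T^*f^\perp\ne0$, then for all small $\epsilon\ne0$ the data law $(1+\epsilon f)P_0$ has $\max S^\nu>\max S$ for every finite $\nu$.*

The shift is thus caused by misspecification that the parameters cannot absorb and that is correlated with the latent variables. Under Assumption 3, the condition in (c) fails only on a proper closed subspace of directions $f$. For one block and $\nu=0$, the limit $\gamma_{\theta,0}$ is the mixture gradient function of Lindsay (1983).

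### 4.2 The posterior given the shift

Let $\theta^*$ maximize $S$, with potential $\phi^*$. Define
$$q_\theta=\lambda(k_\theta e^{\phi^*}),\qquad w_\theta=k_\theta e^{\phi^*}/q_\theta,\qquad w=w_{\theta^*},$$
$$s=\nabla\log q_{\theta^*},\qquad\mathcal I=-P_0\nabla^2\log q_{\theta^*},\qquad T\phi=\lambda(w\phi).$$
These agree with the earlier definitions under Assumption 2. Define self-adjoint operators on $\mathbb L$ by
$$\langle\phi,\mathcal C\phi\rangle=P_0\{\lambda(w\phi^2)-(T\phi)^2\},\qquad\mathcal A=I-\mathcal C.$$
Lemma 4 shows that $\mathcal C$ is invertible, and that $\mathcal A$ is of trace class and maps $\mathbb H^*$ into $\mathbb H$. Set
$$B=-\operatorname{add}P_0\nabla w_{\theta^*}\in\mathbb H^d,\qquad J=\mathcal I+\langle B,\mathcal C^{-1}B^\top\rangle,\qquad\tilde s=s+T\mathcal C^{-1}B.$$
Finally, with $h=\sqrt N(\theta-\theta^*)$ and $Y_N=\sqrt N\operatorname{add}\mathbb P_Nw$, let
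$$\mathsf q(y,G)=-\tfrac12\langle y,\mathcal C^{-1}y\rangle+G(\mathcal C^{-1}y)-\tfrac12G(\mathcal C^{-1}\mathcal AG),$$
$$\Lambda_N(h,G)=h^\top\sqrt N\,\mathbb P_Ns-\tfrac12h^\top\mathcal Ih+\mathsf q(Y_N-h^\top B,G).$$

**Theorem 2** (Likelihood expansion). *Suppose $S$ has a unique maximizer $\theta^*$, that it is interior, and that $J\succ0$. Uniformly over $|h|\le N^{1/10}$ and $\|G\|\le N^{1/20}$,*
$$\log L_N(\theta,\mu)=\sum_i\log q_{\theta^*}(x_i)-\sqrt N\,G(\phi^*)-\tfrac12\log\det\mathcal C+\Lambda_N(h,G)+o_P(1). \tag{6}$$
*For every latent prior, uniformly over $\|G\|\le N^{1/20}$, the posterior of $h$ given $\mu$ is within $o_P(1)$ in total variation of*
$$N_d\big(J^{-1}\{\sqrt N\,\mathbb P_N\tilde s-G(\mathcal C^{-1}B)\},\ J^{-1}\big). \tag{7}$$

Assumption 2 implies these hypotheses. In this range of $G$, a latent prior can only mix translates of a fixed normal law, and the size of the translation is limited by the shift.

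### 4.3 Coverage under penalization

Let $(e_j)$ be the orthonormal basis of $\mathbb L$ formed by products of cosines within a block. For scalar blocks, the cosine of frequency $j$ has $\|e_j\|=\pi j$. Let $D_\nu$ be diagonal in this basis with entries $2\nu/(2\nu+\|e_j\|^2)$, and let $D_\infty=I$. Put
$$\Omega_\nu=(I-TD_\nu T^*)^{-1},\qquad J_\nu=P_0\{s(\Omega_\nu s)^\top\},\qquad V_\nu=\operatorname{var}(J_\nu^{-1}\Omega_\nu s).$$

**Theorem 3** (Undercoverage). *Let Assumption 2 hold. Use $\Pi^{\nu_N}$ with $\nu_N\to\nu\in[0,\infty]$. Alternatively, use any latent priors under which the posterior of $G$ concentrates at zero, and set $\nu=\infty$. Then the posterior of $h$ is within $o_P(1)$ in total variation of $N_d(\hat h_\nu,J_\nu^{-1})$, where*
$$\hat h_\nu=J_\nu^{-1}\sqrt N\,\mathbb P_N\Omega_\nu s\ \Rightarrow\ N_d(0,V_\nu),\qquad J_\nu^{-1}\preceq\mathcal I^{-1}\preceq V_\nu .$$
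*For $b\ne0$, the equal-tailed credible interval for $b^\top\theta$ of level $2\Phi(z)-1$ has limiting coverage*
$$2\Phi\Big(z\sqrt{b^\top J_\nu^{-1}b\,/\,b^\top V_\nu b}\Big)-1 .$$
*For $\nu>0$, this is strictly below the nominal level unless $T^*(b^\top\mathcal I^{-1}s)=0$.*

A tight constraint treats the latent locations as a stratified sample. The posterior then claims the variance reduction of Latin hypercube sampling (Stein, 1987), although the data were not collected that way.

**Example 1** (Continued). Under the conditions of Proposition 2 and with $\nu=\infty$, the interval for the mean of the $j$th variable has limiting coverage
$$2\Phi\big\{z\,\sigma_j/\operatorname{sd}(x_j)\big\}-1. \tag{8}$$
A nominal 95% interval covers with probability about 0.83, 0.46 or 0.16 when noise accounts for 50%, 10% or 1% of the variance. Coverage is also below nominal for every finite $\nu>0$, provided $x_j$ depends on some factor.

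### 4.4 The optimal treatment of the shift

We judge a latent prior by its worst-case shift, and by how much it changes inference when no correction is needed:
$$\operatorname{shift}_N(\Pi)=\sup_PE_P\,E_\Pi(\|\gamma\|\mid x_{1:N}),$$
$$\operatorname{dist}_N(\Pi)=E_{P_0}\big\|\Pi(\theta\in\cdot\mid x_{1:N})-\Pi^0(\theta\in\cdot\mid x_{1:N})\big\|_{\rm TV}.$$
The supremum is over all laws $P$ of one observation.

**Theorem 4** (Sharp trade-off). *Under Assumptions 1–3 there are $c_1,c_2,\rho_0>0$ such that the following hold for every $\rho\ge\rho_0$.*

*(a) Any sequence of latent priors with $\operatorname{shift}_N\le\rho/\sqrt N$ has $\liminf\operatorname{dist}_N\ge e^{-c_1\rho^2}$. With at least this limiting probability, the posterior median of some coordinate of $h$ is a standard error or more away from the efficient estimate $\hat h_0$.*

*(b) The truncated prior $\Pi_{\rho/\sqrt N}$ has $\operatorname{shift}_N\le\rho/\sqrt N$ and $\limsup\operatorname{dist}_N\le e^{-c_2\rho^2}$.*

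*Consequently, latent priors with $\operatorname{shift}_N\le\delta_N$ and $\operatorname{dist}_N\to0$ exist if and only if $\sqrt N\delta_N\to\infty$, and $\Pi_{\delta_N}$ is then such a prior.*

With $\delta_N\to0$ and $\sqrt N\delta_N\to\infty$, truncation removes the shift for every data set and has the same target as an infinitely strong penalty. When the model is correct, it is also efficient and calibrated. The lower bound uses only laws within $O(N^{-1/2})$ of $P_0$, so restricting attention to mild misspecification does not avoid it.

## 5 Discussion

Under a correct model, the empirical distribution of the true latent variables fluctuates on the scale $N^{-1/2}$. These fluctuations carry part of the uncertainty about $\theta$. A quadratic penalty of fixed strength damps them, yet lets a shift of constant order survive under misspecification. Truncation leaves them untouched and forbids the large shift.

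The results concern fixed dimensions and bounded latent variables. For NIFTY this means fixed knots, and we do not analyze its pre-trained anchor features. Constraints on separate blocks do not control dependence between blocks; the one-block version of the theory does. Our worst-case criterion is the posterior mean of the discrepancy that NIFTY penalizes. The discrepancy of the posterior mean is smaller, and Theorem 4(a) does not bound it from below. The best constant in the exponent and the mixing time of the truncated sampler remain open.

## References

Barvinok, A. and A. Samorodnitsky (2011). Computing the partition function for perfect matchings in a hypergraph. *Combinatorics, Probability and Computing 20*, 815–835.

Bickel, P. J. (1984). Parametric robustness: small biases can be worthwhile. *Annals of Statistics 12*, 864–879.

Bouchitté, G., C. Jimenez, and M. Rajesh (2007). A new $L^\infty$ estimate in optimal mass transport. *Proceedings of the American Mathematical Society 135*, 3525–3535.

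Chatterjee, S. (2007). Stein's method for concentration inequalities. *Probability Theory and Related Fields 138*, 305–321.

Duan, D., H. Lyu, and W. Powell (2026). Poisson contingency tables, Gibbs permutations, and entropic optimal transport. arXiv:2610.14616.

Duan, L. L., A. L. Young, A. Nishimura, and D. B. Dunson (2020). Bayesian constraint relaxation. *Biometrika 107*, 191–204.

Efron, B. and C. Morris (1971). Limiting the risk of Bayes and empirical Bayes estimators, Part I. *Journal of the American Statistical Association 66*, 807–815.

Han, Y. and J. Niles-Weed (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Harchaoui, Z., L. Liu, and S. Pal (2020). Asymptotics of entropy-regularized optimal transport via chaos decomposition. arXiv:2011.08963.

Hoffman, M. D. and M. J. Johnson (2016). ELBO surgery: yet another way to carve up the variational evidence lower bound. *NIPS Workshop on Advances in Approximate Bayesian Inference*.

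Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Annals of Statistics 11*, 86–94.

McCullagh, P. (2014). An asymptotic approximation for the permanent of a doubly stochastic matrix. *Journal of Statistical Computation and Simulation 84*, 404–414.

Mena, G., A. Nejatbakhsh, E. Varol, and J. Niles-Weed (2020). Sinkhorn EM: an expectation-maximization algorithm based on entropic optimal transport. arXiv:2006.16548.

Ottolini, A. and S. Starr (2026). Pal's permanent conjecture: proof for block uniform matrices. arXiv:2605.25274.

Pisier, G. (2012). Grothendieck's theorem, past and present. *Bulletin of the American Mathematical Society 49*, 237–323.

Rigollet, P. and J. Weed (2018). Entropic optimal transport is maximum-likelihood deconvolution. *Comptes Rendus Mathématique 356*, 1228–1235.

Stein, M. (1987). Large sample properties of simulations using Latin hypercube sampling. *Technometrics 29*, 143–151.

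Tolstikhin, I., O. Bousquet, S. Gelly, and B. Schölkopf (2018). Wasserstein auto-encoders. *International Conference on Learning Representations*.

Xu, M., S. Winter, A. H. Herring, and D. B. Dunson (2023). Identifiable and interpretable nonparametric factor analysis. arXiv:2311.08254.

## A Proofs

The positive constant $c$ may change from line to line. We use the following standard properties of $\mathcal H$. It embeds compactly in the continuous functions, and point evaluations are Hölder continuous of order $1/2$ in the dual norm. It satisfies $\|ff'\|\le c\|f\|\|f'\|$ and contains the logarithm of each of its strictly positive elements. Its embedding in $L^2(\lambda)$ is Hilbert–Schmidt.

Write $\ell^\circ_\theta=\ell_\theta-\lambda\ell_\theta$. Then $\|e^{\pm\ell^\circ_\theta}\|\le M^c$. By the Borel–Cantelli lemma, $\max_{i\le N}M(x_i)=N^{o(1)}$ almost surely. If the $u_i$ are independent with arbitrary laws, $G$ is a normalized sum of bounded independent vectors, so the bounded differences inequality gives
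$$\operatorname{pr}(\|G-EG\|>y)\le ce^{-y^2/c}. \tag{9}$$

### Proof of Proposition 1

In this proof $w$ denotes an array on $V$. Call it *balanced* if its marginals $m_k(e_k)=\omega(w\mid e_k)$ all equal one. Lemma 1 and Step 1 follow Barvinok and Samorodnitsky (2011), and are included to track constants.

**Lemma 1.** *If $\omega w=1$, $w\ge1/\kappa$, and $|m_k-1|\le\epsilon\le1/\{(K+1)\kappa\}$ for all $k$, then $-(K+1)^2\kappa\epsilon^2\le\mathcal S(\log w)\le0$.*

*Proof.* Taking $\phi=0$ gives the upper bound. The array $w'=w-\sum_k(m_k-1)$ is nonnegative and balanced. By Jensen's inequality, every additive $\phi$ satisfies
$$\log\omega(we^\phi)-\omega\phi\ \ge\ -\omega\{w'\log(w'/w)\}\ \ge\ -\omega\{(w'-w)^2/w\}.\qquad\square$$

Adding an additive function to $a$ leaves $R(a)$ unchanged. The objective defining $\mathcal S(a)$ is strictly convex and coercive modulo constants. Its minimizer, suitably normalized, makes $w=e^{a+\phi}$ balanced, and then $R(a)=\log Z(\log w)$. If $\|a\|_\infty\le b$, the balance equations show that each $\phi_k$ has oscillation at most $2b$. Hence $1/\kappa\le w\le\kappa$ with $\kappa=e^{cb}$.

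**Step 1: the size of $R$.** Let $\bar R_n$ be the supremum of $|R|$ over arrays of side $n$ bounded by $b$. Marking a uniformly chosen point of the matching gives
$$Z(\log w)=\sum_e\omega(e)w(e)\,Z(\log w^{-e}),$$
where $w^{-e}$ omits all slices through $e$. By inclusion–exclusion, $w^{-e}$ has average $1+O(\kappa/n^2)$. Its marginals are $1+O(\kappa/n)$. For $n\ge c\kappa^2$, Lemma 1 yields $|\mathcal S(\log w^{-e})|\le c\kappa^3/n^2$.

Since $R(\log w^{-e})=R(a^{-e})$, we obtain $\bar R_n\le\bar R_{n-1}+c\kappa^3/n$. For smaller $n$ use $\bar R_n\le2nb$. Summing gives $\bar R_n\le ce^{cb}\log n$. Let $\zeta\ge1$ denote this bound with $b+1$ in place of $b$.

**Step 2: concentration.** Draw a matching with probability proportional to $\prod_ew(e)$. Let $\hat\omega$ be its empirical measure and $\Delta=\hat\omega-w\omega$. For $\|f\|_\infty\le1$ and $|t|\le1$, Step 1 and Hoeffding's lemma give
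$$Ee^{nt\Delta f}=\frac{Z(\log w+tf)}{Z(\log w)}e^{-nt\,\omega(wf)}\le e^{2\zeta+nt^2/2}.$$
Taking $t=\pm y/2$ gives $\operatorname{pr}(|\Delta f|>y)\le2e^{2\zeta-3ny^2/8}$ for $y\le2$. Thus $E(\Delta f)^2\le c\zeta/n$.

Grothendieck's inequality (Pisier, 2012) says that if a matrix $X$ satisfies $|f^\top Xf'|\le1$ whenever $\|f\|_\infty,\|f'\|_\infty\le1$, then $|\sum X_{ij}H_{ij}|\le2\|H\|_{\rm fac}$. Applying it to $E(\Delta\otimes\Delta)$, we get, for every $V\times V$ matrix $H$,
$$|E(\Delta\otimes\Delta)H|\le c\zeta\|H\|_{\rm fac}/n. \tag{10}$$

**Step 3: the bias.** We claim that
$$|E\Delta f|\le ce^{cb}\zeta\|f\|_*/n. \tag{11}$$
The norm $\|\cdot\|_*$ dominates the supremum norm and equals it on functions of one coordinate. It is submultiplicative for entrywise products, and does not increase when a coordinate is averaged out. In particular $\|w\|_*\le e^{cb}$.

Let $\psi=\bar\psi+\sum_k\psi_k$, with $\omega\psi_k=0$, be the projection of $f$ on the additive functions in $L^2(w\omega)$. Its components are orthogonal in $L^2(\omega)$, so each has $L^2(\omega)$ norm at most $\kappa^{1/2}\|f\|_\infty$. The normal equations
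$$\psi_k(e_k)=\omega\Big\{w\Big(f-\bar\psi-\sum_{l\ne k}\psi_l\Big)\Bigm|e_k\Big\}$$
then give $\|\psi\|_*\le c\kappa^{3/2}\|f\|_\infty$. Also $\Delta\psi=0$ for every matching.

The array $F=w(f-\psi)$ has zero marginals, and $\|F\|_*\le ce^{cb}\|f\|_*$. Write $F=\sum_{k=1}^KF_k$, where
$$F_k=\omega(F\mid e_0,\dots,e_k)-\omega(F\mid e_0,\dots,e_{k-1}).$$
Each $F_k$ averages to zero over $e_k$, and also over $e_{-k}$. Define
$$H_k(e,e')=\frac{F_k(e)-F_k(e_{-k},e'_k)}{w(e)w(e')},\qquad\text{so that}\quad\|H_k\|_{\rm fac}\le4\kappa^2\|F\|_* .$$

We now use an exchangeable pair identity, in the spirit of Chatterjee (2007). Fix two elements of $V_0$, and let $e,e'$ be the points of the matching that contain them. Swapping $e_k$ and $e'_k$ is an involution on matchings. It preserves the weight of the matching divided by $w(e)w(e')$, and it reverses the sign of the numerator of $H_k$. Since $H_k(e,e)=0$, it follows that $E(\hat\omega\otimes\hat\omega)H_k=0$.

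Substitute $\hat\omega=w\omega+\Delta$. Integrating $H_k$ against $w\omega$ in its first argument gives zero, and in its second gives $F_k/w$. Therefore
$$E\Delta(F_k/w)=-E(\Delta\otimes\Delta)H_k .$$
Summing over $k$ and using (10) proves (11).

By the envelope theorem, the derivative of $R$ at $a$ in direction $f$ is $nE\Delta f$. Integrating (11) along the segment from $a$ to $a'$ completes the proof. $\square$

### Three preparatory lemmas

**Lemma 2.** *Let $R_N=\log L_N-NS_N$. Almost surely $\sup_{\theta,\mu}|R_N|\le N^{o(1)}$, and $R_N(\theta,\mu)-R_N(\theta',\mu')\to0$ uniformly over $|\theta-\theta'|,\|\gamma\|,\|\gamma'\|\le N^{-1/3}$.*

*Proof.* Take $a(i,j_1,\dots,j_K)=\ell^\circ_\theta(x_i,u_{j_11},\dots,u_{j_KK})$. Minimizing over $\phi_0$ in $\mathcal S(a)$ shows that $R_N=R(a)$. Ties among latent values do not matter, by convexity. Writing evaluation in block $k$ as an inner product gives $\|a\|_*\le c\max_i\log M(x_i)=o(\log N)$. So both constants in Proposition 1 are $N^{o(1)}$.

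The same factorization shows that changing $\theta$ moves $a$ by at most $N^{o(1)}|\theta-\theta'|$ in $\|\cdot\|_*$. Moving every latent value by at most $\eta$ moves it by at most $N^{o(1)}\eta^{1/2}$. It remains to pair the atoms of $\mu_k$ and $\mu_k'$ at polynomially small distances.

Mollifying a 1-Lipschitz function at scale $\eta$ changes it by $O(\eta)$ and gives it $\mathcal H$ norm $O(\eta^{1-r_k})$ after centering. Hence $W_1(\mu_k,\lambda_k)\le c\|\gamma\|^{1/r_k}$. For the uniform law on a cube and any other law on it, Bouchitté et al. (2007) prove $W_\infty^{r_k+2}\le cW_2^2$, and $W_2^2\le cW_1$. Thus $W_\infty(\mu_k,\mu_k')$ is at most a negative power of $N$. Birkhoff's theorem turns an optimal coupling into a pairing. $\square$

**Lemma 3.** *(i) The potential at $\theta$ exists and is the unique $\phi\in\mathbb H$ with $\operatorname{add}P_0\{k_\theta e^\phi/\lambda(k_\theta e^\phi)\}=0$.*

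*(ii) The function $S$ is continuous. If $\delta_N\to0$, then almost surely $S_N(\theta,\mu)\to S(\theta)$ uniformly over $\theta$ and $\|\gamma\|\le\delta_N$. For bounded centered $f$, the version of $S$ for $(1+\epsilon f)P_0$ tends uniformly to $S$ as $\epsilon\to0$.*

*(iii) At an interior maximizer of $S$, we have $P_0s=0$.*

*Proof.* Consider $Q\log\mu(k_\theta e^\phi)-\mu\phi$ for a law $Q$, a product law $\mu$ and a continuous additive $\phi$. Let $m_k$ be the $k$th marginal density, relative to $\mu_k$, of $Q\{k_\theta e^\phi/\mu(k_\theta e^\phi)\}$. By Jensen's inequality, replacing $\phi_k$ by $\phi_k-\log m_k$ does not increase the objective. Up to a constant, the new component is $-\log F_k$, where
$$F_k=Q\big\{\tilde\mu_{-k}(e^{\ell_\theta^\circ})/\tilde\mu(e^{\ell_\theta^\circ})\big\}$$
and $\tilde\mu$ is the product law proportional to $e^\phi\mu$. Whatever $\phi$ was, $\|F_k\|\le QM^c$ and $F_k\ge1/QM^c$.

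Updating each block once therefore confines the minimization to one compact set $\mathcal K$ of continuous functions, for all $\theta$, all $\mu$, and all $Q$ with $QM^c\le2P_0M^c$. So a minimizer exists. For $\mu=\lambda$ it has $m_k=1$, hence its components equal $-\log F_k\in\mathcal H$ up to constants. Strict convexity gives (i).

As $\gamma\to0$, $\mu$ tends weakly to $\lambda$. By compactness, $|\log\mu(k_\theta e^\phi)-\log\lambda(k_\theta e^\phi)|\le M^c\,o(1)$ and $\mu\phi-\lambda\phi=o(1)$, uniformly on $\Theta\times\mathcal K$. The uniform law of large numbers and dominated convergence on this compact set give (ii).

For (iii), Jensen's inequality and $\operatorname{add}P_0w=0$ give, for all $\phi\in\mathbb H$,
$$\Psi(\theta,\phi^*+\phi)\ge S(\theta^*)+P_0\lambda\{w(\ell_\theta-\ell_{\theta^*})\}.$$
The last term is thus at most $S(\theta)-S(\theta^*)\le0$. Its gradient at $\theta^*$, which is $P_0s$, must vanish. $\square$

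**Lemma 4.** *The operator $\mathcal A$ extends to a bounded map $\mathbb H^*\to\mathbb H$ and is of trace class on $\mathbb L$. The operator $\mathcal C$ is positive, and is invertible on $\mathbb L$ and on $\mathbb H$. Under Assumption 2, $S$ has the unique maximizer $\theta_0$, and $\phi^*=0$, $\mathcal A=T^*T$, $B=T^*s$, $\tilde s=\Omega_\infty s$ and $J=J_\infty\succ0$.*

*Proof.* Let $m=P_0w\in\mathcal H$, with two-block marginals $m_{kl}$. Its one-block marginals equal one, so
$$\beta(\mathcal A\beta')=P_0\{\beta(w)\beta'(w)\}-\sum_{k\ne l}(\beta_k\otimes\beta'_l)(m_{kl}). \tag{12}$$
This form is bounded on $\mathbb H^*$. On $\mathbb L$, the operator $\mathcal A$ therefore factors through two Hilbert–Schmidt embeddings and is of trace class. Since $w>0$, the averaged variance $\langle\phi,\mathcal C\phi\rangle$ is positive for $\phi\neq0$. The Fredholm alternative gives invertibility on $\mathbb L$, and $\mathcal C^{-1}=I+\mathcal A\mathcal C^{-1}$ gives it on $\mathbb H$.

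Under Assumption 2, $P_0(k_{\theta_0}/p_{\theta_0})=1$, so the potential at $\theta_0$ is zero. For $\theta\ne\theta_0$ we have $S(\theta)\le P_0\log p_\theta<S(\theta_0)$. As $m=1$, (12) gives $\mathcal A=T^*T$. For each $u$, Gibbs' inequality shows that $\theta_0$ maximizes $P_0\{w(\cdot,u)\ell_\theta(\cdot,u)\}$, so $P_0(w\nabla\ell_{\theta_0})=0$. Since $\nabla w_{\theta_0}=w(\nabla\ell_{\theta_0}-s)$, we get $B=T^*s$. The last claims follow from $\Omega_\infty=I+T\mathcal C^{-1}T^*$. $\square$

### Proof of Theorem 1

(a) Choose $\delta_N\to0$ so that $\{\|\gamma\|\le\delta_N\}$ has posterior mass tending to one. By Lemmas 2 and 3, given any such $\mu$, the posterior density of $\theta$ is proportional to $\pi(\theta)\exp\{NS(\theta)+o(N)\}$, uniformly. This proves the first claim.

At any $\theta$, the likelihoods of two latent arrays differ by a factor at most $\prod_iM(x_i)^c=e^{O(N)}$. If $\nu_N\to\infty$, the prior mass of $\{\|\gamma\|>\epsilon\}$ decays faster than every exponential. So its posterior mass vanishes.

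(b) Write $\phi=\phi_{\theta,\nu}$ and $v_\theta=k_\theta e^\phi/\lambda(k_\theta e^\phi)$. Strong convexity makes $\phi$ continuous in $\theta$. For $\nu>0$, the first-order condition says that $\gamma_{\theta,\nu}$ is represented by $-\phi/(2\nu)$ in the inner product of $\mathcal H$. Hence
$$-\nu\|\gamma\|^2=\gamma(\phi)+\|\phi\|^2/(4\nu)-\nu\|\gamma-\gamma_{\theta,\nu}\|^2 .$$
By the uniform law of large numbers, the joint posterior density is proportional to
$$\pi(\theta)\exp\{NS^\nu(\theta)-\nu N\|\gamma-\gamma_{\theta,\nu}\|^2+o(N)\}\prod_iv_\theta(x_i,u_i).$$
This also holds for $\nu=0$. Under the product density, $E\gamma\to\gamma_{\theta,\nu}$ uniformly in $\theta$, and deviations of fixed size are exponentially unlikely by (9). The integral over the $u_i$ is thus $\exp\{NS^\nu(\theta)+o(N)\}$, and the concentration claim follows.

If $\gamma_{\theta,\nu}=0$, then $\phi_{\theta,\nu}=0$ minimizes $\Psi(\theta,\cdot)$, so $S^\nu(\theta)=S(\theta)$. Conversely, $S^\nu(\theta)=S(\theta)$ forces $\phi_{\theta,\nu}$, the potential and $\gamma_{\theta,\nu}$ all to vanish. When $\max S^\nu>\max S$, the continuous function $\gamma_{\theta,\nu}$ therefore has no zero on the compact set $\arg\max S^\nu$. When the maxima agree, each maximizer of $S$ maximizes $S^\nu$ and has $\gamma_{\theta,\nu}=0$.

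(c) Let $P_\epsilon=(1+\epsilon f)P_0$. If the claim fails along a sequence $\epsilon\to0$, then by (b) the corresponding $S$ has a maximizer $\theta_\epsilon$ with zero potential. By Lemmas 3 and 4, $\theta_\epsilon\to\theta_0$ and
$$P_\epsilon\nabla\log p_{\theta_\epsilon}=0,\qquad\operatorname{add}P_\epsilon(k_{\theta_\epsilon}/p_{\theta_\epsilon})=0 .$$
The first equation gives $\theta_\epsilon-\theta_0=\epsilon\mathcal I^{-1}P_0(sf)+o(\epsilon)$. The second then reads
$$0=\epsilon T^*f-(\theta_\epsilon-\theta_0)^\top B+o(\epsilon)=\epsilon T^*f^\perp+o(\epsilon),$$
a contradiction. $\square$

### Proof of Theorem 2

Put $t=\theta-\theta^*$ and $\epsilon=|t|+\|\gamma\|+N^{-1/2}$. The symbol $O_P(\epsilon^j)$ means a quantity bounded by $\epsilon^j$ times a tight sequence that does not depend on $(\theta,\mu)$.

**Step 1: expansion of $S_N$.** The functions $w_\theta$ and $\log q_\theta$, and their first three derivatives, are bounded in norm by $M^c$. Taylor's theorem and second moment bounds in Hilbert space give
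$$\begin{aligned}
\mathbb P_N\log(q_\theta/q_{\theta^*})&=t^\top\mathbb P_Ns-\tfrac12t^\top\mathcal It+O_P(\epsilon^3),\\
y:=\operatorname{add}\mathbb P_Nw_\theta&=Y_N/\sqrt N-t^\top B+O_P(\epsilon^2).
\end{aligned}\tag{13}$$
They also give $\mathbb P_Nw_\theta=m+O_P(\epsilon)$ and $\mathbb P_N(w_\theta\otimes w_\theta)=P_0(w\otimes w)+O_P(\epsilon)$. By Lemma 3, $Y_N$ and $\sqrt N\,\mathbb P_Ns$ are $O_P(1)$. From (5),
$$S_N(\theta,\mu)=\mathbb P_N\log q_\theta-\gamma(\phi^*)+\inf_\phi\mathcal F(\phi),\qquad\mathcal F(\phi)=\mathbb P_N\log\mu(w_\theta e^\phi)-\mu\phi .$$

Take the trial function $\phi=\mathcal C^{-1}(\mathcal A\gamma-y)$, which is $O_P(\epsilon)$ in $\mathbb H$, and put $\beta=\gamma+\phi$. Expand $e^\phi$ and $\mu=\bigotimes_k(\lambda_k+\gamma_k)$, where $\gamma_k=\mu_k-\lambda_k$. Then
$$z:=\mu(w_\theta e^\phi)-1=\beta(w_\theta)+M^cO_P(\epsilon^2),\qquad(1+z)^{-1}\le M^cO_P(1).$$
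Since $\lambda w_\theta=1$ and $m$ has uniform marginals, the second-order terms are
$$\begin{aligned}
\mathbb P_Nz-\mu\phi&=\beta(y)+\tfrac12\langle\phi,\phi\rangle+\sum_{k<l}(\beta_k\otimes\beta_l)(m_{kl})+O_P(\epsilon^3),\\
\mathbb P_Nz^2&=P_0\{\beta(w)^2\}+O_P(\epsilon^3).
\end{aligned}$$
Expanding $\log(1+z)$ and using (12),
$$\mathcal F(\phi)=\beta(y)+\tfrac12\langle\phi,\phi\rangle-\tfrac12\beta(\mathcal A\beta)+O_P(\epsilon^3)=\mathsf q(y,\gamma)+O_P(\epsilon^3).$$
Together with (13), this proves, for all $(\theta,\mu)$,
$$NS_N(\theta,\mu)\le\sum_i\log q_{\theta^*}(x_i)-\sqrt N\,G(\phi^*)+\Lambda_N(h,G)+N\,O_P(\epsilon^3). \tag{14}$$

For the reverse bound, consider the array $\tilde w=w_\theta e^\phi/(1+z)$, a density relative to $\mathbb P_N\otimes\mu$. Its data marginal is exactly one. In $\mathcal H$,
$$\mathbb P_N\tilde w=\mathbb P_Nw_\theta+m\phi-P_0\{w\,\beta(w)\}+O_P(\epsilon^2).$$
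Integrating against $\mu_{-k}$ shows that its $k$th latent marginal is $1+(y+\phi-\mathcal A\beta)_k+O_P(\epsilon^2)$, uniformly. The middle term is zero by the choice of $\phi$.

On the region in the theorem, $\epsilon\le3N^{-2/5}$ and $\tilde w\ge N^{-o(1)}$ with probability tending to one. Lemma 1 gives
$$0\le\mathcal F(\phi)-\inf\mathcal F=-\mathcal S(\log\tilde w)\le N^{o(1)}O_P(\epsilon^4).$$
Thus (14) is an equality up to $o_P(1)$ on that region. By Lemma 2, (6) holds with $-\frac12\log\det\mathcal C$ replaced by a random $b_N$ that does not depend on $(\theta,\mu)$.

**Step 2: the constant.** Let $\mathbb Q$ be the law under which the $u_i$ are independent with densities $w(x_i,\cdot)$. The law of $\mu$ under $\mathbb Q$ has density
$$L_N(\theta^*,\mu)\,e^{\sqrt NG(\phi^*)}\Big/\prod_iq_{\theta^*}(x_i)$$
relative to its law under $\Pi^0$. For fixed $\rho$, therefore,
$$\mathbb Q(\|G\|\le\rho)=e^{b_N+o_P(1)}\int_{\|G\|\le\rho}e^{\mathsf q(Y_N,G)}\,d\Pi^0 .$$
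Under $\Pi^0$, the central limit theorem in $\mathbb H^*$ gives $G\Rightarrow\Gamma_0$, the white noise on $\mathbb L$. The integrands are bounded and Lipschitz on the ball, uniformly for bounded $Y_N$. So we may replace $\Pi^0$ by $\Gamma_0$, with error $o_P(1)$.

The Gaussian density formula for a trace class change of covariance is
$$e^{\mathsf q(y,G)}\,\Gamma_0(dG)=(\det\mathcal C)^{1/2}\,N(y,\mathcal C)(dG). \tag{15}$$
Under both $\mathbb Q$ and $N(Y_N,\mathcal C)$, the vector $G$ has mean $Y_N$ and bounded variance. Both laws thus give the ball mass $1-O_P(\rho^{-2})$. Letting $N\to\infty$ and then $\rho\to\infty$ shows that $b_N\to-\frac12\log\det\mathcal C$ in probability.

**Step 3: the conditional posterior.** Let $h_G$ be the mean in (7), so $h_G=O_P(N^{1/20})$. Direct expansion gives
$$\Lambda_N(h,G)-\Lambda_N(0,G)=h^\top Jh_G-\tfrac12h^\top Jh .$$
On $|h|\le N^{1/10}$, the ratio $L_N(\theta,\mu)/L_N(\theta^*,\mu)$ is the exponential of this expression times $1+o_P(1)$. That region carries all but a vanishing fraction of the Gaussian integral, which is bounded below.

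For $N^{1/10}<|h|\le\eta\sqrt N$, (14) and Lemma 2 bound the log ratio by
$$h^\top Jh_G-\tfrac12h^\top Jh+\eta|h|^2O_P(1)+N^{o(1)} .$$
For small $\eta$ and large $N$, this is at most $-|h|^2/c$ with probability arbitrarily close to one. For $|t|>\eta$, Lemmas 2 and 3 bound the log ratio by $-N/c$. Both outer regions are negligible, uniformly in $\mu$. Continuity of $\pi$ now gives (7). $\square$

### Proof of Theorem 3

If the posterior of $G$ concentrates at zero, the normal limit follows from (7) and Lemma 4.

Now consider $\Pi^{\nu_N}$. Tilting by a decreasing function of $\hat W$ makes $\hat W$ stochastically smaller. By (9), $\|G\|$ therefore has uniformly sub-Gaussian prior tails. The central limit theorem gives $G\Rightarrow\Gamma_\nu\propto e^{-\nu\|G\|^2}\Gamma_0$ for finite $\nu$. For $\nu=\infty$, monotonicity in $\nu$ gives $G\Rightarrow\Gamma_\infty$, the point mass at zero.

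Because $L_N(\theta,\mu)$ is a probability density in the data,
$$E_{P_0}\ N^{d/2}\iint_{\|G\|>N^{1/20}}\frac{L_N(\theta,\mu)}{\prod_ip_{\theta_0}(x_i)}\,\pi(\theta)\,d\theta\,d\Pi^{\nu_N}\le N^{d/2}\,\Pi^{\nu_N}(\|G\|>N^{1/20})\to0 .$$
On the remaining set, the proof of Theorem 2 replaces the integrand by a constant times $e^{\Lambda_N(h,G)}$, with uniformly small relative error in $L^1(dh)$.

The quadratic part of $-2\Lambda_N$ in $(h,G)$ is $P_0(f\,\Omega_\infty f)\ge0$, where $f=h^\top s+G(w)$. Its $h$-block is $J\succ0$. Completing the square in $h$ gives $\int e^{\Lambda_N}dh\le\exp\{O_P(1)(1+\|G\|)\}$, which is uniformly integrable under the priors. The maps $G\mapsto e^{\Lambda_N(\cdot,G)}\in L^1(dh)$ are equicontinuous on bounded sets when $Y_N$ and $\sqrt N\,\mathbb P_Ns$ are bounded. We may thus replace the prior law of $G$ by $\Gamma_\nu$. The resulting total mass is bounded away from zero in probability.

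For $0<\nu<\infty$, integrate $e^{-\nu\|G\|^2}=\exp\{-\nu\sum_jG(e_j)^2/\|e_j\|^2\}$ against (15). This gives
$$\int e^{\mathsf q(y,G)}\,\Gamma_\nu(dG)\propto e^{-\langle y,Q_\nu y\rangle/2},\qquad Q_\nu=D_\nu^{1/2}\big(I-D_\nu^{1/2}\mathcal AD_\nu^{1/2}\big)^{-1}D_\nu^{1/2}.$$
The formula is immediate for $\nu=0$ and $\nu=\infty$. The inverse exists because $\mathcal A=T^*T$ has norm less than one. Now $\Omega_\nu=I+TQ_\nu T^*$ and $\langle Y_N,\phi\rangle=\sqrt N\,\mathbb P_NT\phi$. Substituting $y=Y_N-h^\top T^*s$ yields the law $N_d(\hat h_\nu,J_\nu^{-1})$. The coverage formula follows from the central limit theorem.

We have $J_\nu-\mathcal I=\langle B,Q_\nu B^\top\rangle\succeq0$. The function $J_\nu^{-1}\Omega_\nu s-\mathcal I^{-1}s$ is orthogonal to $s$, so $V_\nu\succeq\mathcal I^{-1}$.

Let $v=\mathcal I^{-1}b$. Since $b^\top J_\nu^{-1}b=\max_{v'}(2b^\top v'-v'^\top J_\nu v')$, it equals $b^\top\mathcal I^{-1}b$ only if $v^\top(J_\nu-\mathcal I)v=0$. For $\nu>0$ the operator $Q_\nu$ is injective, so this means $T^*(v^\top s)=0$. In that case $\Omega_\nu(v^\top s)=v^\top s$ and $J_\nu v=b$, and the coverage is nominal. $\square$

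### Proof of Theorem 4

(a) If $J^{-1}\Omega_\infty s=\mathcal I^{-1}s$, then $\Omega_\infty^{-1}=I-TT^*$ preserves the span of the scores, contrary to Assumption 3. So some coordinate $\xi=(J^{-1}\Omega_\infty s-\mathcal I^{-1}s)_j$ is nonzero. Note that $\hat h_{\infty,j}-\hat h_{0,j}=\sqrt N\,\mathbb P_N\xi$.

Choose a bounded $f$ with $P_0f=0$ and $P_0(f\xi)=1$. For fixed $t$, let $P_t^N$ be the law of $N$ draws from $(1+tf/\sqrt N)P_0$. By Cauchy–Schwarz, every event $\mathcal E$ satisfies
$$P_t^N(\mathcal E)^2\le e^{t^2P_0f^2}\,P_0^N(\mathcal E). \tag{16}$$
In particular, the uniform approximation (7) remains valid under $P_t^N$.

Suppose $\operatorname{shift}_N\le\rho/\sqrt N$, with $\rho\ge1$. With $P_t^N$-probability at least $1/2$, the posterior mean of $\|G\|$ is at most $2\rho$. The posterior mass of $\{\|G\|\le10\rho\}$ is then at least $0.8$. Given any such $G$, the law (7) puts mass at least $0.9$ on $\{h_j\ge\hat h_{\infty,j}-c\rho\}$, where $c$ does not depend on the prior, $\rho$ or $t$.

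Let $\varsigma^2=(\mathcal I^{-1})_{jj}$. Under $P_t^N$, the variable $\sqrt N\,\mathbb P_N\xi$ has mean $t$ and, for large $N$, variance at most $2P_0\xi^2$. Take $t=c'\rho$ with $c'$ large enough that it exceeds $c\rho+\varsigma$ with probability at least $0.8$. Then the event
$$\mathcal E_N=\big\{\Pi(h_j\ge\hat h_{0,j}+\varsigma\mid x_{1:N})\ge0.6\big\}$$
has $\liminf P_t^N(\mathcal E_N)\ge0.3$. By (16),
$$\liminf P_0^N(\mathcal E_N)\ge0.09\,\exp(-c'^2\rho^2P_0f^2).$$

On $\mathcal E_N$, the posterior median of $h_j$ exceeds $\hat h_{0,j}$ by at least $\varsigma$. By Theorem 3 with $\nu=0$, the posterior under $\Pi^0$ gives the same half-line a mass tending to $1-\Phi(1)<0.2$. So on $\mathcal E_N$ the total variation distance is at least $0.4-o_P(1)$. This proves (a) for a suitable $c_1$. The argument applies equally along subsequences.

(b) The bound on the shift holds by construction. The posterior under $\Pi_{\rho/\sqrt N}$ is the posterior under $\Pi^0$ conditioned on $\|G\|\le\rho$. Hence
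$$\operatorname{dist}_N\le E_{P_0}\,\Pi^0(\|G\|>\rho\mid x_{1:N}). \tag{17}$$
Draw the data from $P_0$, and then draw $(\theta,u_{1:N})$ from the posterior under $\Pi^0$. Given $\theta$ and the data, the $u_i$ are independent with densities $w_\theta(x_i,\cdot)$. By (13),
$$G=Y_N-h^\top B+\{G-E(G\mid\theta,x_{1:N})\}+o_P(1).$$
The first term has a Gaussian limit in $\mathbb H$. By Theorem 3, $h\Rightarrow N_d(0,2\mathcal I^{-1})$. The third term obeys (9). The limit superior of (17) is therefore at most $ce^{-\rho^2/c}$, which proves (b) for large $\rho_0$.

If $\sqrt N\delta_N\to\infty$, (17) and monotonicity in $\rho$ give $\operatorname{dist}_N(\Pi_{\delta_N})\to0$. Otherwise $\sqrt N\delta_N$ is bounded along a subsequence, and (a) applies there. $\square$

### Proof of Proposition 2 and of (8)

We first show that $v^\top s=T\psi$, with $\psi\in\mathbb H$, forces $v=0$ and $\psi=0$. Let $\dot g$ and $\dot\Sigma$ be derivatives in direction $v$. Multiplying by $p_{\theta_0}$ and taking moment generating functions gives
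$$\lambda\big\{e^{z^\top g}\big(\tfrac12z^\top\dot\Sigma z+z^\top\dot g-\psi\big)\big\}=0\qquad(z\in\mathbb R^D).$$
Thus $|z^\top\dot\Sigma z|\le c(1+|z|)$, so $\dot\Sigma=0$. A compactly supported distribution is determined by its Laplace transform. Hence, for every smooth $f$,
$$\lambda\{\dot g^\top\nabla f(g)-\psi f(g)\}=0. \tag{18}$$

The knots divide the cube into cells. On each cell $g$ and $\dot g$ are affine, and $g$ is injective on the whole cube. So (18) can be localized near any point that lies in only one closed cell. Taking $f$ to vanish on the image of that cell shows that $\dot g$ is tangent to the image. Therefore $\dot g=\sum_k\tau_k(u)g_k'(u_k)$, with $\tau$ affine on each cell.

Every smooth $\chi$ supported near such a point has the form $f\circ g$, and (18) becomes $\lambda(\tau^\top\nabla\chi-\psi\chi)=0$. Interior points give $\psi=-\operatorname{div}\tau$, a constant on each cell. As $\psi$ is continuous and centered, $\psi=0$. Boundary points give $\tau_k=0$ on the face $u_k=0$.

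Let $\mathsf P_k$ be a linear projection onto the span of $g_k$ that annihilates the other spans. The function $\mathsf P_k\dot g=\tau_kg_k'$ is additive and vanishes on that face, so it depends only on $u_k$. Testing (18) with functions of $\mathsf P_kx$ gives $\int_0^1\tau_k\,(f\circ g_k)'=0$ for all smooth $f$. So $\tau_k$ is constant between knots. The values of $f$ at the distinct vertices of the curve are arbitrary, so all these constants vanish. Hence $\dot g=0$ and $v=0$.

Taking $\psi=0$ shows that $\mathcal I\succ0$. The information identity holds by dominated convergence. Thus $\theta_0$ is a strict local maximizer of $P_0\log p_\theta$, and is identified in a small ball.

For $a\in\mathbb R^D$, let $s_a$ be the score for moving the intercept in direction $a$, and put
$$f_a=a^\top\Sigma^{-1}(x-P_0x),\qquad\psi_a=a^\top\Sigma^{-1}(g-\lambda g)\in\mathbb H .$$
Then $s_a=f_a-T\psi_a$ and $T^*f_a=\psi_a$, so $\Omega_\infty s_a=f_a$. If the span of the scores were invariant under $TT^*$, it would contain $f_a$, and hence $T\psi_a$. The first part of the proof would give $\psi_a=0$ for every $a$, which is impossible because $g$ is not constant. This proves Assumption 3.

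Finally, take $a$ to be the $j$th column of $\Sigma$, so that $f_a=x_j-P_0x_j$, and let $v\in\mathbb R^d$ be the corresponding direction. Write $E_\theta x_j=b^\top\theta$. Then $Jv=P_0(sf_a)=b$. It follows that $b^\top J^{-1}b=b^\top v=\sigma_j^2$ and $b^\top V_\infty b=\operatorname{var}(x_j)$, which gives (8). If $x_j$ depends on some factor, (8) is below the nominal level. Then $T^*(b^\top\mathcal I^{-1}s)\ne0$, and Theorem 3 gives undercoverage for every $\nu>0$. $\square$
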